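# Ranking Aggregation without Transitivity: A Phase Transition at the Two-Thirds Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Kemeny median of a distribution on the rankings of $n$ items can be learned exponentially fast, in polynomial time, when the distribution is stochastically transitive and every pairwise probability is at distance at least $h>0$ from $1/2$. This paper determines what the second condition achieves alone, when majorities may cycle. The answer changes at $h=1/6$, the two-thirds majority. From $N$ full rankings, the minimax excess risk is found up to absolute constants for all $n\ge3$, $N$ and $h$. It is exponentially small if $h\ge1/6$. For each fixed $h<1/6$ it is of order $n^2/\sqrt N$, as it is without any assumption. At $h=1/6$, Slater's rule is rate-optimal, whereas empirical Kemeny medians only achieve $n^2/\sqrt N$ (for large $N$ and $n\ge\sqrt N$). The same threshold separates fast from slow rates for uniformly sampled pairwise comparisons. Finally, if 3-SAT with $m$ clauses has no randomized $2^{O(m^{1-\delta})}$-time algorithm for any $\delta>0$, then for each fixed $h<1/6$ the best polynomial-time rate, uniformly in $n$, is $n^2(\log N)^{-1+o(1)}$.

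## 1 INTRODUCTION

*Kemeny aggregation* summarizes a population of rankings by a ranking that disagrees with it on as few pairs as possible (Kemeny, 1959). It is of interest mainly because pairwise majorities can cycle. When they do not, the consensus is simply the majority order.

Korba et al. (2017) cast this task as a learning problem. They proved that empirical Kemeny medians have excess risk $O(n^2/\sqrt N)$, and that the order in $N$ is optimal. Under *stochastic transitivity* together with a *low noise* condition, they obtained an exponential rate and showed that Copeland's method attains it. Work on noisy sorting also assumes an underlying majority order (see *e.g.* Mao et al., 2018). Transitivity, however, excludes exactly the populations for which Kemeny's rule is needed. Does low noise still help when it is dropped?

The computational literature offers a first indication. Majorities above two thirds cannot cycle, while the Kemeny problem is NP-hard for three voters (Peters, 2026; Madarasi, 2026). The latter paper shows that $2/3$ is the level of pairwise support at which NP-hardness sets in. For arbitrary inputs, the approximation scheme of Kenyon-Mathieu and Schudy (2007) takes time $2^{\tilde O(1/\varepsilon^6)}n^{O(1)}$, and additive error $\varepsilon n^2$ can be reached in time $2^{\tilde O(1/\varepsilon^2)}n^{O(1)}$ (see Karpinski and Schudy, 2009). These results do not say how much data is needed under low noise, or exactly what accuracy can be afforded.

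This paper answers both questions. The table gives the worst-case excess risk divided by $n^2$, for a fixed noise margin $h<1/2$ and with no transitivity assumption.

| Setting | $h>1/6$ | $h=1/6$ | $h<1/6$ |
|---|---|---|---|
| $N$ rankings | $e^{-\Theta(N)}$ | $e^{-\Theta(N)}$ | $\Theta(N^{-1/2})$ |
| $M\ge n$ random comparisons | $O(\frac nM\log\frac{eM}n)$ | $O(\frac nM\log\frac{eM}n)$ | $\Theta(\sqrt{n/M})$ |
| $N$ rankings, polynomial time | $e^{-\Theta(N)}$ | $(\log N)^{-\Theta(1)}$ | $(\log N)^{-1+o(1)}$ |

The lower bounds in the last two entries of the bottom row assume hypothesis **(H)** of Subsection 4.3 and hold along infinitely many $N$. The first column is the transitive case, included for comparison. Low noise thus brings no improvement in the rates at any fixed margin below two thirds, however close.

Two structural results drive these bounds. At the threshold, the medians depend only on the direction of the majorities, which can be learned quickly. Yet three rankings can have exponentially many medians, far from one another. Just below the threshold, a small group of additional voters can choose among these medians and so encode a hard statistical or computational problem.

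Section 2 fixes the framework and Section 3 states the structural results. Section 4 derives the learning rates. All proofs are in the Appendix.

## 2 BACKGROUND

Throughout, $[n]=\{1,\dots,n\}$, $\mathfrak S_n$ is the set of its permutations, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Consensus Ranking

A ranking $\sigma\in\mathfrak S_n$ gives item $i$ the rank $\sigma(i)$. The Kendall distance $d(\sigma,\sigma')$ counts the pairs on which two rankings disagree. For $\Sigma\sim P$, set
$$L_P(\sigma)=\mathbb E\,d(\Sigma,\sigma),\qquad \mathcal E_P(\sigma)=L_P(\sigma)-\min L_P .$$
Minimizers of $L_P$ are the *Kemeny medians*, and $\mathcal E_P$ is the *excess risk*. Write $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$ and $\mu_{i,j}=2p_{i,j}-1$. For an antisymmetric matrix $w$, let
$$V_w(\sigma)=\tfrac12\sum_{\sigma(i)<\sigma(j)}w_{i,j}.$$
Then $L_P=\frac12\binom n2-V_\mu$. For all $\sigma,\sigma'$ and $w,w'$,
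$$V_{w'}(\sigma')-V_{w'}(\sigma)\le V_w(\sigma')-V_w(\sigma)+\sum_{i<j}|w_{i,j}-w'_{i,j}|.\tag{1}$$

### 2.2 Statistical Framework

For $0\le h\le1/2$, let $\mathcal P_n(h)$ be the set of distributions with $\min_{i<j}|p_{i,j}-1/2|\ge h$. This is condition $\mathbf{NA}(h)$ of Korba et al. (2017). Put
$$\eta=\max\{1/6-h,\,0\}.$$
The *risk* of a possibly randomized estimator is its expected excess risk. Two minimax risks over $\mathcal P_n(h)$ are considered.

* $\mathcal R_{n,N}(h)$ is the minimax risk given $N$ independent rankings drawn from $P$.
* $\mathcal R^{\rm pair}_{n,M}(h)$ is the minimax risk given $M$ independent comparisons. Each consists of a uniformly random pair and its order in a fresh draw from $P$.

Given full rankings, $\widehat\mu$ denotes the empirical version of $\mu$, and an *empirical Kemeny median* is a maximizer of $V_{\widehat\mu}$. Since $\mathbb E|\widehat\mu_{i,j}-\mu_{i,j}|\le N^{-1/2}$, inequality (1) recovers the bound of Korba et al. (2017): for every $P$, such a median has risk at most
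$$n^2/(2\sqrt N).\tag{2}$$

### 2.3 Majority Tournaments and Voting Rules

For $h>0$, the *majority tournament* $T$ of $P$ has an arc $i\to j$, of *weight* $\mu_{i,j}\ge 2h$, whenever $p_{i,j}>1/2$. A ranking *reverses* this arc if it puts $j$ before $i$. We have
$$L_P(\sigma)=\sum_{i<j}\min\{p_{i,j},p_{j,i}\}+\text{total weight of the arcs reversed by }\sigma.\tag{3}$$
Let $K(\sigma)$ be the *number* of reversed arcs and $K^*=\min K\le n^2/4$. Minimizers of $K$ are the *Slater rankings* of $T$ (Slater, 1961). *Copeland's method* sorts the items of a tournament by increasing in-degree.

Every ranking reverses at least one arc of a cyclic triangle. Hence
$$\text{the three weights of a cyclic triangle sum to at most }1.\tag{4}$$
In particular $T$ is transitive when $h>1/6$. Cycles can occur when $h=1/6$, since the uniform distribution on any three rankings belongs to $\mathcal P_n(1/6)$.

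## 3 OPTIMALITY

Call an arc of $T$ *free* if it lies in no cyclic triangle. Let $F(\sigma)$ be the number of free arcs that $\sigma$ reverses.

**Lemma 1** *In any tournament, $F(\sigma)\le K(\sigma)-K^*$ for every $\sigma$.*

**Theorem 2** *Let $h>0$ and $P\in\mathcal P_n(h)$. For every $\sigma$,*
$$\mathcal E_P(\sigma)\le K(\sigma)-K^*+6\eta K^*.\tag{5}$$
*If $h\ge1/6$, then also $\mathcal E_P(\sigma)\ge(K(\sigma)-K^*)/3$. The Kemeny medians of $P$ are then exactly the Slater rankings of $T$.*

**Remark 3** (Covering) *Free arcs form the covering relation of tournament theory, which Slater rankings are known to respect (see Laslier, 1997). For three voters, the corresponding property of Kemeny medians is the 3-cycle theorem of Milosz et al. (2020). The quantitative form in Lemma 1 is what allows $T$ to be replaced by an estimate.*

Under transitivity and low noise the median is unique. The next result shows how far this fails at $h=1/6$.

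**Theorem 4** *For every even $k\ge2$, one can construct in polynomial time a distribution $P_0$, uniform on three rankings of at most $111k$ items, with the following properties. There are distinguished items $u_1,\dots,u_k$, a set $G$ of at least $24k$ other items, and explicit rankings $\tau_S$, $S\subseteq[k]$, such that:*

*(i) $\tau_S$ ranks the $u_t$ with $t\in S$ by increasing $t$, then $G$, then the $u_t$ with $t\notin S$ by increasing $t$, the remaining items being interspersed. Under $P_0$, every pair containing some $u_t$ has pairwise probability $1/3$ or $2/3$.*

*(ii) $L_{P_0}(\tau_S)=\mathrm{const}+j(j+1)/6$, where $j=|S|-k/2$.*

*(iii) From any ranking $\sigma$ one can compute in polynomial time a set $S(\sigma)$ with*
$$L_{P_0}(\sigma)\ge L_{P_0}(\tau_{S(\sigma)})+\tfrac1{21}\,d(\sigma,\tau_{S(\sigma)}).$$

All the $\tau_S$ with $|S|=k/2$ are therefore medians, and $d(\tau_S,\tau_{S'})\ge24k\,|S\triangle S'|$. In the construction, a rigid scaffold holds the $u_t$ on each side of $G$ in the *reverse* of their majority order. Crowding one side is then costly, but it does not matter which items go to which side.

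The linear growth in (iii) makes this family stable under perturbation. Indeed, every $L_Q$ is $1$-Lipschitz for $d$, and mixing with weight $\theta$ leaves a margin of at least $(1-\theta)/6-\theta/2$. This gives the following.

**Corollary 5** *Let $Q$ be any distribution on the rankings of the same items, let $0\le\theta\le1/22$, and set $P=(1-\theta)P_0+\theta Q$. Then $P$ satisfies $\mathbf{NA}(1/6-2\theta/3)$, and $L_P(\sigma)\ge L_P(\tau_{S(\sigma)})$ for every $\sigma$.*

## 4 EMPIRICAL CONSENSUS

### 4.1 Minimax Rates

For $Y$ binomial with parameters $N$ and $1/2+h$, let
$$q_N(h)=\mathbb P\{Y<N/2\}+\tfrac12\mathbb P\{Y=N/2\}.$$
This is the error probability of a majority vote. It satisfies $q_N(h)\le(1-4h^2)^{N/2}$, and this exponent is exact for fixed $h\in(0,1/2)$. Let $\widehat T$ be the empirical majority tournament, with ties broken by fair coins.

**Theorem 6** *For all $n\ge3$, $N\ge1$ and $h\in[0,1/2]$,*
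$$c\,\rho\le\frac{\mathcal R_{n,N}(h)}{n^2}\le C\rho,\qquad\text{where }\ \rho=\min\Big\{\eta,\frac1{\sqrt N}\Big\}+h\,q_N(h).$$
*For $h>0$, any Slater ranking of $\widehat T$ has risk at most $n^2(q_N(h)+3\eta/2)$ on $\mathcal P_n(h)$.*

The transition thus takes place in a window of width $N^{-1/2}$ below $1/6$. On $\mathcal P_n(1/6)$, a Slater ranking of $\widehat T$ is an exact Kemeny median with probability at least $1-\binom n2(8/9)^{N/2}$. So $O(\log n)$ rankings suffice, whatever the cycles.

**Theorem 7** *For all $n\ge3$, $M\ge n$ and $h\in[0,1/2]$,*
$$c\min\Big\{\eta,\sqrt{\frac nM}\Big\}\le\frac{\mathcal R^{\rm pair}_{n,M}(h)}{n^2}\le C\Big(\min\Big\{\eta,\sqrt{\frac nM}\Big\}+\frac nM\log\frac{eM}n\Big).$$

The two sides match up to constants whenever $\eta\ge\frac nM\log\frac{eM}n$. For $h\ge1/6$, the bound is within a logarithm of the rate $n^3/M$ that Mao et al. (2018) obtained for noisy sorting, although no majority order need exist here. The factor $\sqrt n$ in the lower bound comes from the exponentially many medians of Theorem 4.

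### 4.2 The Price of Adaptation

The fast rate at $h=1/6$ comes at a cost elsewhere. For $0<\lambda\le1/6$, define
$$w_{i,j}=\begin{cases}\mathrm{sgn}(\widehat\mu_{i,j})/3&\text{if }\big||\widehat\mu_{i,j}|-1/3\big|\le\lambda,\\ \widehat\mu_{i,j}&\text{otherwise,}\end{cases}$$
and let $\widehat\sigma_\lambda$ maximize $V_w$.

**Theorem 8** *Let $0<\lambda\le1/6$, and suppose that $N$ full rankings are observed.*

*(i) The risk of $\widehat\sigma_\lambda$ is at most $n^2(\lambda+N^{-1/2})/2$ for every $P$, and at most $6n^2e^{-N\lambda^2/2}$ on $\mathcal P_n(1/6)$.*

*(ii) Let $n\ge5/\lambda$. If an estimator has risk at most $\lambda n^2/25$ for every $P$, then its risk is at least $\lambda n^2e^{-6N\lambda^2}/169$ for some $P\in\mathcal P_n(1/6)$.*

Taking $\lambda=25/(2\sqrt N)$ in (ii) and using (2) shows that empirical risk minimization misses the fast rate.

**Corollary 9** *If $N\ge75^2$ and $n\ge\sqrt N$, the worst-case risk of empirical Kemeny medians on $\mathcal P_n(1/6)$ is of order $n^2/\sqrt N$, however ties are broken. The minimax risk on this class is at most $n^2(8/9)^{N/2}$.*

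### 4.3 Computational Issues

Corollary 5 yields an embedding of Max-Cut with only linear growth in size, at any margin below the threshold.

**Proposition 10** *Fix $h<1/6$ and an integer $\Delta\ge1$. From a graph $\Gamma$ with $v$ vertices and maximum degree at most $\Delta$, one can construct in polynomial time a distribution $P\in\mathcal P_n(h)$, with $n\le222v$, that is uniform on a list of $O(\Delta/\eta)$ rankings. Any ranking $\sigma$ can be turned in polynomial time into a cut of $\Gamma$ of size at least*
$$\operatorname{maxcut}(\Gamma)-C(\Delta/\eta)\,\mathcal E_P(\sigma).$$

The following algorithm shows that the resulting lower bound has the right exponent. It combines two standard tools, exhaustive sampling (Arora et al., 1999) and Maurey's empirical method (Pisier, 1981).

**Proposition 11** *For every $\varepsilon\in(0,1/2]$, there is an estimator based on $N$ rankings that runs in time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}(nN)^{O(1)}$ and has risk at most $n^2(2\varepsilon+N^{-1/2})$ for every $P$.*

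The lower bounds use a weakening of the randomized exponential time hypothesis, of the kind advocated by MIT Hardness Group et al. (2026).

**(H)** *For no $\delta>0$ can 3-SAT instances with $m$ clauses be decided by a bounded-error randomized algorithm in time $2^{O(m^{1-\delta})}$.*

Call an estimator *efficient* if it runs in time $(nN)^{O(1)}$. Its *rate* $r_N(h)$ is the supremum, over $n$ and $P\in\mathcal P_n(h)$, of its risk divided by $n^2$.

**Theorem 12** *(i) If $h>1/6$, Copeland's method applied to $\widehat T$ is efficient and has $r_N(h)\le2q_N(h)$.*

*(ii) Some efficient estimator has $r_N(0)=O((\log\log N)^3/\log N)$.*

*(iii) Assume **(H)**, and fix $h<1/6$ and $\delta\in(0,1)$. No algorithm that is given $n$, $\varepsilon$ and sampling access to $P$ achieves risk at most $\varepsilon n^2$ on $\mathcal P_n(h)$ in time $2^{O(\varepsilon^{\delta-1})}n^{O(1)}$. No efficient estimator has $r_N(h)=O((\log N)^{-1-\delta})$.*

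*(iv) Assume **(H)**. There is a constant $a$ such that no efficient estimator has $r_N(1/6)=O((\log N)^{-a})$.*

Part (iv) is a direct consequence of the NP-hardness for three voters. NP-hardness alone does not identify the exponent, which (ii) and (iii) do for every $h<1/6$.

**Remark 13** (Number of items) *The hard instances in (iii) have $n$ of order $1/\varepsilon$, but they can be enlarged. Replace each item by $b$ copies, ranked consecutively and in the same order by all voters. This preserves $\mathbf{NA}(h)$. Restricting a ranking to one random copy of each item divides its excess risk by at least $b^2$ in expectation.*

## 5 CONCLUSION

Without transitivity, low noise yields fast rates exactly when every majority reaches two thirds. At that level the medians are determined by the majority tournament, and Slater's rule can outperform empirical Kemeny aggregation exponentially. At any fixed lower margin, the statistical rates are those of the unrestricted problem. Under **(H)**, so is the exponent of the polynomial-time rate. Two questions remain open: the exact polynomial-time exponent at $h=1/6$, and the need for the logarithm in Theorem 7.

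## APPENDIX - PROOFS

### Proof of Lemma 1

Write $a\rhd b$ if $a\to b$ is a free arc. This means that $a\to b$, and that $b\to x$ implies $a\to x$. The relation $\rhd$ is therefore transitive.

Suppose $F(\sigma)>0$. Choose $a\rhd b$ with $\sigma(a)-\sigma(b)$ positive and minimal, and exchange $a$ and $b$. Apart from $\{a,b\}$, only the pairs $\{a,x\}$ and $\{b,x\}$ with $x$ between $b$ and $a$ change order. For each such $x$, the number of reversed arcs among these two pairs decreases by $2(\mathbb I\{a\to x\}-\mathbb I\{b\to x\})\ge0$. So $K$ decreases by at least one.

By minimality, neither $a\rhd x$ nor $x\rhd b$ holds. By transitivity, neither $b\rhd x$ nor $x\rhd a$ holds. So $F$ decreases by exactly one. After $F(\sigma)$ such exchanges we obtain $K^*\le K(\sigma)-F(\sigma)$. ∎

### Proof of Theorem 2

If $h>1/6$, then $K^*=0$ and all weights lie in $[1/3,1]$, so both claims follow from (3).

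Let $h\le1/6$. All weights lie in $[2h,1]$, and by (4) an arc that is not free has weight at most $1-4h$. By (3) and Lemma 1,
$$\mathcal E_P(\sigma)\le(1-4h)K(\sigma)+4hF(\sigma)-2hK^*\le K(\sigma)-6hK^*,$$
which is (5). If $h=1/6$, every ranking reverses a total weight of at least $K(\sigma)/3$. A Slater ranking reverses no free arc, and so reverses a total weight of exactly $K^*/3$. This gives the lower bound. ∎

### Proof of Theorem 4

*Construction.* Take disjoint blocks $A_i,G_i,B_i$, $0\le i\le k$, each with a fixed internal order. Their sizes are $|A_i|=|G_i|=24$ and $|B_i|=25$, except that $|A_k|=24+k/2$. Write $A=A_0\cdots A_k$, and define $G$ and $B$ likewise. With $u_1,\dots,u_k$, there are $73(k+1)+3k/2\le111k$ items. Listed from first to last, the three rankings are
$$\begin{aligned}
&A_0B_0\;u_1\;A_1B_1\;u_2\;\cdots\;u_k\;A_kB_k\;\;G,\\
&G_k\;u_k\;G_{k-1}\;u_{k-1}\;\cdots\;u_1\;G_0\;\;A\;\;B,\\
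&A\;\;G\;\;B\;\;u_k\;u_{k-1}\cdots u_1 .
\end{aligned}$$
On $A\cup G\cup B$, which we call the *scaffold*, the majority tournament is the linear order $AGB$. Every pair containing some $u_t$ is split two to one. We have $u_{t'}\to u_t$ for $t<t'$.

For a given $t$, cut the scaffold into four consecutive intervals:
$$R_1=A_0\cdots A_{t-1},\qquad R_2=A_t\cdots A_k\,G_0\cdots G_{t-1},$$
$$R_3=G_t\cdots G_k\,B_0\cdots B_{t-1},\qquad R_4=B_t\cdots B_k.$$
Then $u_t$ loses to $R_1\cup R_3$ and beats $R_2\cup R_4$. Moreover,
$$|R_2|=24(k+1)+k/2,\qquad|R_3|=24(k+1)+t.$$

Let $\tau_S$ rank the scaffold as $AGB$, with $u_t$ inserted between $R_1$ and $R_2$ if $t\in S$, and between $R_3$ and $R_4$ otherwise. This gives (i).

*Proof of (ii).* The ranking $\tau_S$ reverses $|R_3|$ arcs between $u_t$ and the scaffold if $t\in S$, and $|R_2|$ otherwise. For $t<t'$, it respects $u_{t'}\to u_t$ exactly when $t\notin S$ and $t'\in S$. With $s=|S|$, there are $\sum_{t\in S}(t-1)-\binom s2$ such pairs. Hence
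$$K(\tau_S)=\mathrm{const}+\sum_{t\in S}\Big(t-\frac k2\Big)-\sum_{t\in S}(t-1)+\binom s2=\mathrm{const}'+\frac{j(j+1)}2 .$$
All the reversed arcs have weight $1/3$, so (ii) follows from (3).

*Proof of (iii).* Fix $\sigma$, and let $I$ be the number of scaffold pairs that it reverses. For each $t$, let $x_t$ be the number of items of $R_2$ that $\sigma$ ranks after $u_t$. Let $y_t$ be the number of items of $R_3$ that it ranks before $u_t$. Each such item of $R_2$ forms a reversed pair with each such item of $R_3$, so $x_ty_t\le I$. Set
$$S(\sigma)=\{t:y_t\le x_t\},\quad\tau=\tau_{S(\sigma)},\quad f_t=\min\{x_t,y_t\},\quad g_t=\max\{x_t,y_t\}.$$

Let $e_t$ count the scaffold items whose order relative to $u_t$ differs in $\sigma$ and $\tau$, and put $E=\sum_te_t$. Exactly $f_t$ of these $e_t$ arcs are reversed by $\tau$. They therefore contribute $e_t-2f_t$ to $K(\sigma)-K(\tau)$.

If $t\in S(\sigma)$, then $e_t\ge|R_2|-x_t+y_t$. Otherwise $e_t\ge|R_3|-y_t+x_t$. In both cases $e_t\ge24k-g_t+f_t$. If $g_t<8k$, this gives $e_t\ge3f_t$. If $g_t\ge8k$, then $f_t\le I/(8k)$. So in all cases $f_t\le e_t/3+I/(8k)$, and
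$$\sum_t(e_t-2f_t)\ge E/3-I/4 .$$

Let $J$ count the pairs $\{u_t,u_{t'}\}$ on which $\sigma$ and $\tau$ disagree. Suppose the members of such a pair are $i$ places apart among the $u$'s in $\tau$. Then at least $24i$ scaffold items lie between them in $\tau$. Each of these changes order with $u_t$ or with $u_{t'}$, so $24i\le e_t+e_{t'}$. Charge the pair to a member with the larger value of $e$. An item $u_t$ is charged only for pairs with $i\le e_t/12$, hence at most $e_t/6$ times. Thus $J\le E/6$.

Altogether,
$$K(\sigma)-K(\tau)\ge I+\frac E3-\frac I4-J\ge\frac{3I}4+\frac E6\ge\frac{I+E+J}7=\frac{d(\sigma,\tau)}7 .$$
Scaffold arcs have weight at least $1/3$, and $\tau$ reverses none of them. All other arcs have weight $1/3$. So $L_{P_0}(\sigma)-L_{P_0}(\tau)\ge(K(\sigma)-K(\tau))/3$, which proves (iii). ∎

### Proof of Theorem 6

*Upper bound.* Suppose that a tournament $T'$ differs from $T$ in $D$ arcs. The numbers of arcs of $T$ and of $T'$ reversed by any ranking differ by at most $D$. A Slater ranking $\sigma$ of $T'$ thus has $K(\sigma)-K^*\le2D$. By (5),
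$$\mathcal E_P(\sigma)\le2D+\tfrac32\eta n^2.\tag{6}$$
For $T'=\widehat T$ we have $\mathbb ED\le\binom n2q_N(h)$, which proves the last claim of the theorem. Use this estimator when $h\ge1/12$ and $\eta\le N^{-1/2}$. In all other cases $\min\{\eta,N^{-1/2}\}\ge N^{-1/2}/12$, and (2) suffices.

*First lower bound.* Let $P_\pm$ give mass $1/2\pm h$ to the identity and the remaining mass to its reverse. The excess risk is $2h$ times the distance to the heavier of these two rankings. Under the uniform prior on $P_\pm$, majority vote is the optimal test. Any estimator therefore misorders each pair with probability at least $q_N(h)$, and $\mathcal R_{n,N}(h)\ge2h\binom n2q_N(h)$.

*Second lower bound.* Take blocks $X_1,X_2,X_3$ of sizes $b,b,b+b'$. All voters order each block in the same way and put the remaining items last, in the same order. For $|\theta|\le1/6$, let $P^\theta$ give masses $1/3-\theta$, $1/3+\theta$ and $1/3$ to
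$$X_2X_3X_1,\qquad X_3X_1X_2,\qquad X_1X_2X_3 .$$
Then $P^\theta\in\mathcal P_n(1/6-|\theta|)$ and $\chi^2(P^\theta\|P^0)=6\theta^2$. The arc classes $X_1\to X_2$, $X_2\to X_3$ and $X_3\to X_1$ have total weights
$$W_1=b^2(\tfrac13+2\theta),\qquad W_2=b(b+b')(\tfrac13-2\theta),\qquad W_3=\tfrac13b(b+b').$$
Let $z_i$ be the fraction of the $i$th class that $\sigma$ reverses. Averaging over the triangles gives $z_1+z_2+z_3\ge1$. Each of the three rankings above reverses exactly one class. Hence
$$\mathcal E_{P^\theta}(\sigma)\ge\sum_iW_iz_i-\min_iW_i.\tag{7}$$

Take $b=\lfloor n/3\rfloor\ge n/5$, $b'=0$ and $\theta=\min\{\eta,1/(6\sqrt N)\}$. By (7), $\mathcal E_{P^\theta}+\mathcal E_{P^{-\theta}}\ge4\theta b^2$ pointwise. The law of the sample under $P^{\pm\theta}$ is within total variation $\frac12(e^{6N\theta^2}-1)^{1/2}<1/4$ of its law under $P^0$. The two risks thus sum to at least $2\theta b^2$, and $\mathcal R_{n,N}(h)\ge\theta b^2$. ∎

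### Proof of Theorem 7

*Upper bound.* Two standard facts on a class of $\pm1$-valued functions with VC dimension at most $V$ are used.

(a) On any $s$ points, $\mathbb E\max_f\sum_{i\le s}\xi_if(x_i)\le C\sqrt{Vs}$ for independent random signs $\xi_i$. Consequently, empirical risk minimization from $M$ examples has expected excess error at most $C\sqrt{V/M}$ (see Devroye and Lugosi, 2001).

(b) Suppose that the class contains the Bayes classifier, that the conditional mean of the label is everywhere at least $1/6$ in absolute value, and that $M\ge V$. Then this expected excess error is at most $C(V/M)\log(eM/V)$ (Massart and Nédélec, 2006).

View rankings as classifiers of pairs, with error $L_P/\binom n2$. Their VC dimension is less than $n$, because any $n$ pairs contain a cycle, which no ranking orients cyclically. By (a), $\mathcal R^{\rm pair}_{n,M}(h)\le Cn^2\sqrt{n/M}$. This suffices if $h<1/12$, if $\eta\ge\sqrt{n/M}$, or if $M\le Cn$.

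Otherwise, let $\mathcal T$ be the set of majority tournaments of members of $\mathcal P_n(1/12)$. Suppose that $\mathcal T$ shatters $s$ pairs. For each sign vector $\xi$ on these pairs, some distribution has $\sum_e\xi_e\mu_e\ge s/6$. By averaging, so does some single ranking. Fact (a), applied to rankings, gives $s/6\le C\sqrt{ns}$. So $\mathcal T$ has VC dimension at most $Cn$.

Let $T'$ minimize the empirical error over $\mathcal T$, and let it differ from $T$ in $D$ arcs. Its excess error is at least $D/(6\binom n2)$. By (b), $\mathbb ED\le Cn^2\frac nM\log\frac{eM}n$. Output a Slater ranking of $T'$ and apply (6).

*Lower bound.* Comparisons can be simulated from full rankings, so Theorem 6 covers $n<222$. For $n\ge222$, apply Theorem 4 with $k=2\lfloor n/222\rfloor\ge n/222$. Any additional items are placed last by all voters, in the same order. Deleting them from a ranking does not increase its excess risk.

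For $\omega\in\{0,1\}^{k/2}$, let $S_\omega=\{2i-\omega_i:i\le k/2\}$. Let $U=\{u_t:t\in S_\omega\}$, let $U'$ consist of the other $u_t$, and let $Z$ be the rest of the scaffold outside $G$. With a bar denoting reversal, let $Q_\omega$ be uniform on
$$U\,G\,U'\,Z\qquad\text{and}\qquad\overline Z\;\overline U\;\overline G\;\overline{U'} .$$
These two rankings agree exactly on the pairs that join two different groups among $U,G,U'$. The ranking $\tau_{S_\omega}$ respects all these pairs. Therefore
$$L_{Q_\omega}(\tau_S)-L_{Q_\omega}(\tau_{S_\omega})\ge24k\,|S\triangle S_\omega|.$$
Set $\theta=\min\{\eta,\sqrt{n/M}\}/22$ and $P_\omega=(1-\theta)P_0+\theta Q_\omega$. By Corollary 5 and Theorem 4(ii), $P_\omega\in\mathcal P_n(h)$ and
$$\mathcal E_{P_\omega}(\sigma)\ge24k\theta\,|S(\sigma)\triangle S_\omega|.$$

Flipping $\omega_i$ affects only pairs containing $u_{2i-1}$ or $u_{2i}$, which form a fraction at most $5/n$ of all pairs. Their probabilities change by at most $\theta$ and lie in $[7/22,15/22]$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. The divergence between the two laws of the sample is thus at most $25M\theta^2/n<1/2$, and their total variation distance is at most $1/2$.

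Now argue as in Assouad's lemma. For uniform $\omega$ and any estimator $\widehat\sigma$, each index $2i$ lies in $S(\widehat\sigma)\triangle S_\omega$ with probability at least $1/4$. The average risk is at least $24k\theta\cdot k/8=3\theta k^2$. ∎

### Proof of Theorem 8

(i) The first bound follows from (1) and $|w_{i,j}-\widehat\mu_{i,j}|\le\lambda$.

Let $P\in\mathcal P_n(1/6)$. Call a pair *bad* if $|\widehat\mu_{i,j}-\mu_{i,j}|>\lambda$, and let $D$ be the number of bad pairs. Hoeffding's inequality gives $\mathbb ED\le n^2e^{-N\lambda^2/2}$.

Let $w'$ equal $\mu$ on the bad pairs and $w$ on the others. On every arc of $T$ we have $w'\ge1/3$, with equality if the arc is not free. By Lemma 1, a Slater ranking $\sigma'$ of $T$ reverses no free arc. Together with (1), this gives
$$\tfrac13\big(K(\widehat\sigma_\lambda)-K^*\big)\le V_{w'}(\sigma')-V_{w'}(\widehat\sigma_\lambda)\le2D.$$
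By (5), $\mathcal E_P(\widehat\sigma_\lambda)\le6D$.

(ii) The argument is a constrained risk inequality in the manner of Brown and Low (1996). Use the family $P^\theta$ with $b=\lfloor n/4\rfloor\ge n/5$ and $b'=\lceil\lambda b\rceil\le2\lambda b$.

For $\theta=0$, inequality (7) gives $\mathcal E_{P^0}\ge\lambda b^2(1-z_1)/3$. For $\theta=\lambda$, we have $W_2\le W_3$ and $W_1-W_2\ge4\lambda b^2-bb'/3\ge3\lambda b^2$. So $\mathcal E_{P^\lambda}\ge3\lambda b^2z_1$.

By assumption, the risk under $P^\lambda$ is at most $\lambda b^2$. Hence $\mathbb E_{P^\lambda}(1-z_1)\ge2/3$. Since $0\le1-z_1\le1$, the Cauchy–Schwarz inequality gives
$$\tfrac49\le(1+6\lambda^2)^N\,\mathbb E_{P^0}(1-z_1).$$
The risk under $P^0\in\mathcal P_n(1/6)$ is thus at least $\frac4{27}\lambda b^2e^{-6N\lambda^2}\ge\lambda n^2e^{-6N\lambda^2}/169$. ∎

### Proof of Proposition 10

Let $\Gamma'$ consist of two disjoint copies of $\Gamma$, on the vertex set $[k]$ with $k=2v$. Taking complementary sides in the two copies shows that $\Gamma'$ has a maximum cut with $|S|=k/2$. Apply Theorem 4, and choose distinct items $\gamma_1,\dots,\gamma_k\in G$.

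For each edge $t<t'$ of $\Gamma'$, create four arcs: two copies of $(u_{t'},u_t)$, one arc $(u_t,\gamma_t)$ and one arc $(\gamma_{t'},u_{t'})$. The number of these that $\tau_S$ respects is
$$2\,\mathbb I\{t\notin S,\ t'\in S\}+\mathbb I\{t\in S\}+\mathbb I\{t'\notin S\}=1+\mathbb I\{S\text{ cuts the edge}\}.$$
The resulting multigraph has maximum degree at most $3\Delta$. Greedy colouring splits it into $6\Delta$ matchings, some possibly empty.

Each matching is realized by two voters, as in McGarvey (1953) and Erdős and Moser (1964). For a matching $(a_1,b_1),\dots,(a_r,b_r)$ with remaining items $Z$, take
$$a_1b_1\cdots a_rb_r\,Z\qquad\text{and}\qquad\overline Z\,a_rb_r\cdots a_1b_1 .$$
These rankings agree exactly on the matched pairs. If $Q$ is uniform on the $12\Delta$ rankings obtained, then $L_Q(\tau_S)=\mathrm{const}-\operatorname{cut}(S)/(6\Delta)$.

Let $1/\theta=\max\{22,\lceil1/\eta\rceil\}$ and $P=(1-\theta)P_0+\theta Q$. This distribution is uniform on a list of $12\Delta/\theta$ rankings, with repetitions, and it lies in $\mathcal P_n(h)$ by Corollary 5. Moreover,
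$$L_P(\tau_S)=\mathrm{const}+(1-\theta)\frac{j(j+1)}6-\frac{\theta\operatorname{cut}(S)}{6\Delta}.$$
The middle term is nonnegative, and it vanishes at a balanced maximum cut. By Corollary 5,
$$\operatorname{cut}(S(\sigma))\ge\operatorname{maxcut}(\Gamma')-(6\Delta/\theta)\,\mathcal E_P(\sigma).$$
Return the better of the two cuts that $S(\sigma)$ induces on the copies of $\Gamma$. ∎

### Proof of Proposition 11

Let $\ell=\lceil\log_2(1/\varepsilon)\rceil$, and use the convention $\mathrm{sgn}(0)=0$. A ranking $\sigma$ assigns item $u$ to the bucket $b_\sigma(u)=\lceil2^\ell\sigma(u)/n\rceil$. At most $\varepsilon n^2/2$ pairs share a bucket. Write $b_i=b_{\Sigma_i}$, and for $x\in[2^\ell]^n$ put
$$\Phi(x)=\frac1{n^2N}\sum_{i\le N}\sum_{u,v}\mathrm{sgn}(b_i(v)-b_i(u))\,\mathrm{sgn}(x_v-x_u).$$
Then $|V_{\widehat\mu}(\sigma)-n^2\Phi(b_\sigma)/4|\le\varepsilon n^2/2$. Conversely, sorting any $x$ with uniformly random tie-breaking gives a ranking whose expected value of $V_{\widehat\mu}$ is at least $n^2\Phi(x)/4-\varepsilon n^2/4$.

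Let $\varphi(a)$ be the indicator vector of the $\ell$ proper dyadic subintervals of $[2^\ell]$ that contain $a$. Two distinct points lie in exactly one pair of sibling intervals. So $\mathrm{sgn}(a'-a)=\langle\varphi(a),O\varphi(a')\rangle$, where $O$ is an antisymmetric signed permutation matrix. Define
$$\Psi(u,a)=N^{-1/2}\big(\varphi(b_i(u))\otimes\varphi(a)\big)_{i\le N},\qquad y(x)=\frac1n\sum_u\Psi(u,x_u).$$
We have $\|\Psi(u,a)\|=\ell$. Also $\Phi(x)=f(y(x))$, where $f(y)=\langle y,Hy\rangle$ and $H=\bigoplus_iO\otimes O$ is symmetric and orthogonal.

Let $\mathcal Y$ be the set of points $y=n^{-1}\sum_{u,a}z_{u,a}\Psi(u,a)$, where each $z_{u,\cdot}$ is a probability vector. Drawing the $x_u$ independently from $z_{u,\cdot}$ gives $\mathbb E\Phi(x)=f(y)$, because $\langle\Psi(u,a),H\Psi(u,a')\rangle=0$ for all $a,a'$.

The algorithm draws $r=\lceil\ell^2/\varepsilon\rceil$ items independently and uniformly, and tries all $2^{\ell r}$ assignments of buckets to them. For each assignment, let $\widehat y$ be the average of the $r$ corresponding vectors $\Psi$. The algorithm maximizes over $\mathcal Y$ the function
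$$g(y)=f(\widehat y)+2\langle H\widehat y,y-\widehat y\rangle-\|y-\widehat y\|^2 .$$
This is a concave quadratic program in $z$ with rational data, so it is solvable in polynomial time. The algorithm keeps the solution with the largest value of $f$, rounds it and sorts.

Since $\|H\|=1$, we have $f(y)-2\|y-\widehat y\|^2\le g(y)\le f(y)$. Let $x^*$ maximize $\Phi$. For the assignment given by $x^*$, we have $\mathbb E\|y(x^*)-\widehat y\|^2\le\ell^2/r\le\varepsilon$. The solution kept thus has $\mathbb Ef(y)\ge\max\Phi-2\varepsilon$. In expectation, the output is within $\frac54\varepsilon n^2$ of $\max V_{\widehat\mu}$. Inequality (1) completes the proof. ∎

### Proof of Theorem 12

(i) Here $T$ is the order of a ranking $\sigma^*$. Let $\widehat T$ differ from $T$ in $D$ arcs, and let $s(i)$ be one plus the in-degree of $i$ in $\widehat T$. Then $\|s-\sigma^*\|_1\le2D$. The ranking $\widehat\sigma$ that sorts $s$ minimizes $\|s-\sigma\|_1$, so $\|\widehat\sigma-\sigma^*\|_1\le4D$. The Kendall distance is at most the $\ell_1$ distance (Diaconis and Graham, 1977). Hence $\mathcal E_P(\widehat\sigma)\le4D$, and $\mathbb ED\le\binom n2q_N(h)$.

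(ii) Apply Proposition 11 with $\varepsilon=(\log\log N)^3/\log N$, for $N$ large.

(iii) We use the following consequence of the quasi-linear PCP theorem (Dinur, 2007) and the reductions of Papadimitriou and Yannakakis (1991); see the proof of Theorem 6.1 in Fotakis et al. (2016). There are constants $\Delta$ and $\kappa>0$, and a polynomial-time map from 3-SAT formulas with $m$ clauses to pairs $(\Gamma,\beta)$, with these properties:

* $\Gamma$ has $v\le m(\log m)^{O(1)}$ vertices and maximum degree at most $\Delta$;
* $\operatorname{maxcut}(\Gamma)\ge\beta$ if the formula is satisfiable;
* $\operatorname{maxcut}(\Gamma)\le\beta-\kappa v$ otherwise.

Build $P$ by Proposition 10. It is explicit, so it can be sampled. Run the supposed algorithm with $\varepsilon=c'/v$, where $c'>0$ depends only on $h,\Delta,\kappa$. Since $n\le222v$, for $c'$ small enough the cut obtained falls short of the maximum by at most $\kappa v/4$ in expectation. By Markov's inequality, the shortfall is less than $\kappa v$ with probability at least $3/4$. This decides the formula in time $2^{O(v^{1-\delta})}=2^{O(m^{1-\delta/2})}$, contradicting **(H)**.

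An efficient estimator with $r_N(h)=O((\log N)^{-1-\delta})$ would reach risk $\varepsilon n^2$ with $\log N=O(\varepsilon^{-1/(1+\delta)})$. It would thus be an algorithm of the kind just excluded.

(iv) Deciding whether three given rankings have Kemeny score at most a given integer is NP-hard (Peters, 2026; Madarasi, 2026). So 3-SAT reduces in polynomial time to such an instance with $n\le m^{a_0}$ items, for some constant $a_0$. The uniform distribution on the three rankings lies in $\mathcal P_n(1/6)$, and its excess risks are multiples of $1/3$. An estimator with risk at most $1/12$ therefore returns an exact median with probability at least $3/4$. If $r_N(1/6)=O((\log N)^{-4a_0})$, this risk is reached with $\log N=O(\sqrt m)$, contradicting **(H)**. ∎
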